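# Hindsight Balancing: Instance-Dependent Model Selection in Bandits and RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection among $M$ black-box learners in bandits and episodic RL with i.i.d. contexts. Dynamic Balancing (Cutkosky et al., 2021) and its data-driven successors guarantee regret $d^2\sqrt T$ when the best learner has regret $d\sqrt T$, and the extra factor $d$ is unavoidable in the worst case. We replace this factor by quantities that depend on the instance, using an algorithm that re-evaluates the whole history of every learner against its current estimate of the optimal value.

For arbitrary learners, the factor becomes $\sqrt K$, where $K$ measures the longest plateau in the best average regret available in the pool. For learners with nondecreasing mean rewards, it becomes the square of the factor paid by a master that is told the instance up to one of two possibilities. Both bounds carry a factor $\sqrt M$, measure $d$ no finer than the noise level, and need neither gaps nor valid candidate bounds. We show that their exponents are optimal. Tuned with candidate bounds, the same algorithm keeps the worst-case guarantee of Dynamic Balancing. When the simpler learners have linear regret, it also improves both main terms of the gap-dependent guarantee. All results extend to rates $T^\beta$, $\beta\in(0,1)$.

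## 1. Introduction

A practitioner often has several bandit or RL algorithms at hand, built on different models, and does not know which one suits the problem. A master algorithm chooses one of these base learners in each round and aims to do almost as well as the best of them.

Our starting point is the main theorem of Cutkosky et al. (2021), stated in full as their Corollary 23 and Theorem 30. Learner $i$ has a candidate regret bound $d_in^\beta$, with $d_1\le\dots\le d_M$. Let $i_\star$ be the first learner that meets its bound, and put

$$d_\star=d_{i_\star},\qquad \Lambda=M^{1-\beta}d_1,\qquad P=i_\star^{1-\beta}\,d_\star\,(d_\star/d_1)^{(1-\beta)/\beta}.$$

With $\ell$ a logarithmic factor, Dynamic Balancing guarantees

$$\mathrm{Reg}(T)=O\big((\Lambda+P)T^\beta+\sqrt{MT\ell}\big).\tag{1}$$

If each learner $i<i_\star$ has average regret at least $\Delta_i$, it also guarantees, up to further gap terms,

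$$\mathrm{Reg}(T)=O\Big(Md_\star T^\beta+\sqrt{MT\ell}+\sum_{i<i_\star}P^{\frac1{1-\beta}}\Delta_i^{-\frac\beta{1-\beta}}\Big).\tag{2}$$

For $\beta=1/2$ these bounds scale as $d_\star^2\sqrt T$ and $d_\star\sqrt T+d_\star^4/\Delta$. Pacchiano, Dann and Gentile (2024) removed the candidate bounds. They obtain $\tilde O(\bar dM\sqrt T+\bar d^2\sqrt{MT})$, where $\bar d$ is the best realized regret coefficient.

The square cannot be avoided on all instances. We ask on which instances it must be paid, and whether one master can avoid it on the others.

**Contributions.** We state the results here for $\beta=1/2$. In items 1 and 3, $\bar d$ is floored at the noise level $\sqrt{2\ell}$.

1. *Arbitrary learners (Theorem 1).* Let $K$ be the largest factor by which the pool's sample complexity grows when the target accuracy is divided by eight. Our regret is $O(\bar d\sqrt{KMT})$. Always $K=O(\bar d^2)$, but $K$ can be far smaller. In a hierarchy of approximate models, we obtain $\tilde O(T^{3/4})$ where all three bounds above are vacuous.
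2. *The setting of (1) and (2) (Theorem 2).* We retain (1). In (2), we reduce the factor $M$ to at most $\sqrt M$ and replace the sum by its largest term.
3. *Instance optimality (Theorem 3).* Suppose the learners' mean rewards are nondecreasing. Consider a competitor that knows all learning curves and only has to decide whether they were truncated at a known level. If it can stay within a factor $p$ of the best learner, our regret is $O(p^2\bar d\sqrt{MT})$.
4. *Lower bound (Theorem 4).* The exponents of $K$, $p$ and $M$ in items 1 and 3 cannot be lowered. Neither can the gap term in item 2, for masters that satisfy (1).

**Related work.** Black-box model selection goes back to Corral (Agarwal et al., 2017) and its stochastic version (Pacchiano et al., 2020b). Gap-dependent guarantees appear in Arora et al. (2021) and Cutkosky et al. (2020). Bibaut et al. (2020) adapt to the best of several known rates, with a problem-dependent constant.

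Our algorithm belongs to the regret balancing family (Abbasi-Yadkori et al., 2020; Pacchiano et al., 2020a). We take reactivation of learners and non-uniform weights from Cutkosky et al. (2021). Estimating regret coefficients from a lower confidence bound on the optimal value is due to Pacchiano, Dann and Gentile (2024). They use the learners' current averages, whereas we use all past prefixes. Their second algorithm has a bound with a sharper, run-dependent coefficient, which is also squared. Cutkosky et al. (2020) compare a learner with its own past in order to eliminate it. We use such comparisons to raise everyone's exploration budget.

Worst-case trade-offs were established by Lattimore (2015) and Marinov and Zimmert (2021). Hiding a late improvement, as our lower bounds do, is a known device (Abbasi-Yadkori et al., 2020; Blum and Ravichandran, 2025). Nondecreasing reward curves are studied as improving bandits (Heidari et al., 2016; Li, 2026), with the best arm's total reward as the benchmark.

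Our two-point benchmark follows the local minimax idea of Cai and Low (2015). The absence of plateaus plays the role that self-similarity plays in nonparametric bandits (Gur et al., 2022).

## 2. Setting and Notation

There are $M\ge2$ base learners. In each round the master selects one, which proposes a policy $\pi$. A context $x$ is drawn from a fixed distribution, and a reward $r\in[0,1]$ is observed. In RL, a round is an episode. The round's regret is $\mu^\star(x)-\mathbb E[r\mid\pi,x]$, where $\mu^\star(x)=\max_{\pi'}\mathbb E[r\mid\pi',x]$. Write $\mu^\star=\mathbb E\mu^\star(x)$.

Only the selected learner is updated, so we may give each learner its own stream of contexts and noise. The total reward $U_i(n)$ and regret $\mathrm{Reg}_i(n)$ of its first $n$ plays are then defined for every $n$. If $n_i(T)$ counts its plays in $T$ rounds, then $\mathrm{Reg}(T)=\sum_i\mathrm{Reg}_i(n_i(T))$.

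Fix $\beta,\delta\in(0,1)$. Constants in $O(\cdot)$ depend only on $\beta$ unless stated otherwise. Let

$$\ell(n)=\ln\frac{4M\log_2^2(2n)}{\delta},\qquad\gamma(n)=\sqrt{2n\ell(n)},$$

and note that $\gamma(n)>2\sqrt n$. Our upper bounds hold on the event

$$\mathcal E=\big\{\,|n\mu^\star-U_i(n)-\mathrm{Reg}_i(n)|\le\gamma(n)\ \text{ for all }i,n\,\big\},$$

which has probability at least $1-\delta$ (Lemma 5).

The master is given positive weights $w_i$ summing to one, and positive functions $R_i(n)$. These functions are initial guesses of the learners' regret and need not be valid. The default is $w_i=1/M$ and $R_i=\gamma$. Define

$$G_i(n)=\max\{\mathrm{Reg}_i(n),R_i(n)\},\qquad\bar d_i(T)=\max_{n\le T}\frac{G_i(n)}{n^\beta},$$

$$\bar d(T)=\min_i\bar d_i(T),\qquad D(T)=\min_iw_i^{\beta-1}\bar d_i(T).$$

Thus $\bar d(T)T^\beta$ is the best bound of the form $dn^\beta$ that some learner has actually obeyed up to $T$, floored at its guess. With uniform weights, $D(T)=M^{1-\beta}\bar d(T)$.

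## 3. Hindsight Balancing

**Algorithm 1.** Play each learner once. In every round $t>M$, writing $n_i=n_i(t-1)$, do the following.

1. Compute a lower bound on the optimal value:
$$L_t=\max\Big\{0,\ \max_i\max_{n\le n_i}\frac{U_i(n)-\gamma(n)}n\Big\}.$$
2. Re-evaluate every prefix. For $n\le n_i$, set $\widehat{\mathrm{Reg}}_i(n)=nL_t-U_i(n)-\gamma(n)$.
3. Set
$$\hat d_i=\max_{n\le n_i}\frac{\max\{\widehat{\mathrm{Reg}}_i(n),R_i(n)\}}{n^\beta},\qquad\hat D_t=\min_iw_i^{\beta-1}\hat d_i.$$
4. Call learner $i$ *active* if
$$\widehat{\mathrm{Reg}}_i(n)\le\hat D_t\,w_i\max\{t,\ n/w_i\}^\beta\quad\text{for all }n\le n_i.\tag{3}$$
5. Play an active learner with the smallest $n_i/w_i$.

Every learner $k$ attaining $\hat D_t$ is active, because $\widehat{\mathrm{Reg}}_k(n)\le\hat d_kn^\beta=\hat D_tw_k(n/w_k)^\beta$. So the algorithm is well defined. It does not need the horizon.

When any learner improves, $L_t$ rises, which reveals that the early rounds of all learners were worse than they looked. The master learns that even the best learner is expensive, and can afford to explore more. This mechanism stalls only when no progress is visible for a long time.

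## 4. Regret Guarantees

### 4.1. Arbitrary Base Learners

Define the sample complexities

$$N_i(\epsilon)=\inf\{n\ge1:G_i(n)\le\epsilon n\},\qquad N(\epsilon)=\min_i\frac{N_i(\epsilon)}{w_i}.$$

So $N(\epsilon)$ is the time at which some learner reaches accuracy $\epsilon$ if rounds are shared according to the weights. When it is finite, let $\kappa(\epsilon)=N(\epsilon)/N(8\epsilon)$. A large $\kappa(\epsilon)$ is a *plateau*. Let $K(T)$ be the supremum of $\kappa(\epsilon)$ over $\epsilon\le1/4$ with $N(\epsilon)\le T$, or $1$ if there is no such $\epsilon$.

**Theorem 1.** *Suppose $R_i(n)\ge\gamma(n)$ for all $i$ and $n\le T$. Let*

$$\epsilon_s=\sup\big\{\epsilon\in(0,\tfrac14]:\ N(\epsilon)\le s\le N(8\epsilon)\,(2\kappa(\epsilon))^{1/\beta}\big\},$$

*with $\sup\emptyset=0$. On $\mathcal E$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le\Big(2+\frac{16}\beta\Big)D(T)T^\beta+5\sqrt{MT\ell(T)}+4\sum_{s\le T}\epsilon_s.\tag{4}$$

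*In particular,*

$$\mathrm{Reg}(T)=O\Big(K(T)^{(1-\beta)^2/\beta}\,D(T)T^\beta+\sqrt{MT\ell(T)}\Big).\tag{5}$$

Bound (4) says that a plateau lasting from time $n$ to time $\kappa n$ is paid for until about $\kappa^{1/\beta}n$, and not afterwards.

This explains the exponents in (1) and (2). Ignoring $M$, a learner with gap $\Delta$ can create a plateau from $n=(d_1/\Delta)^{1/(1-\beta)}$ to $(d_\star/\Delta)^{1/(1-\beta)}$. Its cost $\Delta n\kappa^{1/\beta}$ is the gap term of (2). If the stretched plateau ends at $T$, the same cost is the term $PT^\beta$ of (1). Both bounds therefore charge for the longest plateau compatible with their assumptions, while (4) charges for the plateaus that occur.

With default parameters and $\beta=1/2$, Lemma 7(b) gives $K(T)\le1+16\bar d(T)^2$. So (5) is never worse than $O(\bar d(T)^2\sqrt{MT})$.

### 4.2. Worst-Case and Gap-Dependent Bounds

**Theorem 2.** *Let $0<d_1\le\dots\le d_M$ and $\Lambda=M^{1-\beta}d_1$. Run Algorithm 1 with*

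$$w_i=\frac12\Big(\frac{i^{-\beta}}{\sum_jj^{-\beta}}+\frac{i^{-1}}{\sum_jj^{-1}}\Big),\qquad R_i(n)=\max\{d_i,\Lambda w_i^{1-\beta}\}\,n^\beta.$$

*On $\mathcal E$, the following hold for every $T$ and every $i_\star$ with $\mathrm{Reg}_{i_\star}(n)\le d_\star n^\beta$ for all $n\le T$. Here $d_\star$ and $P$ are as in Section 1.*

*(i) Bound (1) holds with $\ell=\ell(T)$.*

*(ii) If also $\mathrm{Reg}_i(n)\ge\Delta n$ for all $i<i_\star$ and $n\le T$, where $\Delta>0$, then*

$$\mathrm{Reg}(T)=O\Big(\big(\Lambda+\min\{M,\,i_\star\ln(eM)\}^{1-\beta}d_\star\big)T^\beta+\sqrt{MT\ell(T)}+P^{\frac1{1-\beta}}\Delta^{-\frac\beta{1-\beta}}\Big).$$

Compared with (2), the first term is smaller by a factor of order at least $M^\beta$. The last is smaller by a factor of up to $i_\star-1$.

Cutkosky et al. state their Theorem 30 in terms of each learner's average regret at its last play, which depends on their algorithm. We compare under the linear-regret assumption, which lower-bounds that quantity.

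### 4.3. Instance Optimality for Improving Learners

An *improving pool* $I$ consists of $\mu^\star\le1$ and sequences $0\le f_i(1)\le f_i(2)\le\dots\le\mu^\star$. The $n$-th play of learner $i$ returns an independent reward with mean $f_i(n)$. Its law comes from a fixed family on $[0,1]$ indexed by the mean, such as Bernoulli laws or point masses. This is a context-free case of Section 2, in which that play uses an action $(i,n)$ and one further action has mean $\mu^\star$.

For $0\le y\le\mu^\star$, the *capped pool* $I^y$ truncates all means, including the optimal one, at $\mu^\star-y$. Let $\mathrm{Reg}_i^y$ and $\bar d^y$ be the quantities of Section 2 for $I^y$.

**Definition.** The *intrinsic price* $p(T)$ of $I$ is the infimum of all $p\ge1$ with the following property. For every $y$, some master satisfies

$$\mathbb E\,\mathrm{Reg}(t)\le p\,\bar d^{\,z}(t)\,t^\beta\quad\text{on }I^z,\qquad\text{for both }z\in\{0,y\}\text{ and all }t\le T.$$

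This master may depend on $I$, $y$ and $T$. It only lacks the knowledge of which of the two pools it faces. By definition, if $p(T)>1$, no master achieves a smaller factor on $I$ and all its caps.

**Theorem 3.** *Let the weights be uniform, and suppose $R_i(n)\ge\gamma(n)$ for all $i$ and $n\le T$. For every improving pool, on $\mathcal E$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)=O\Big(p(T)^{1/\beta}\,M^{1-\beta}\,\bar d(T)\,T^\beta+\sqrt{MT\ell(T)}\Big).$$

Apart from the dependence on $M$ and the noise term, our algorithm therefore loses only a constant factor whenever a master tailored to the pool does. With default parameters, Theorems 1 and 3 hold on the same run for all $T$.

### 4.4. Lower Bound

**Theorem 4.** *Fix $\Delta\in(0,1/2]$ and integers $M\ge2$ and $q,n_0\ge1$. Let $d_0=2\Delta n_0^{1-\beta}/q$, $R_i(n)=d_0n^\beta$ and $w_i=1/M$. There are improving pools $I_1,\dots,I_M$ with deterministic rewards such that (a) and (b) hold at every horizon, and (c) holds.*

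*(a) On $I_1$, learner 1 has zero regret, $\bar d=d_0$, $p=1$ and $K\le1+8^{1/(1-\beta)}$.*

*(b) On $I_j$ with $j\ge2$, learner $j$ has regret at most $qd_0n^\beta$ and all others have regret at least $\Delta n$. Moreover $\bar d\le qd_0$, $p\le2q^{1-\beta}$ and $K\le1+(8q)^{1/(1-\beta)}$.*

*(c) Let $a>0$ and $T=\lfloor Mn_0(q/(16a))^{1/\beta}\rfloor\ge1$. Suppose a master has $\mathrm{Reg}(T)\le aM^{1-\beta}d_0T^\beta$ on $I_1$ with probability at least $3/4$. Then on some $I_j$, with probability at least $1/2$,*

$$\mathrm{Reg}(T)\ge\Delta T\ge\frac14\Big(\frac q{16a}\Big)^{\frac{1-\beta}\beta}M^{1-\beta}\,qd_0\,T^\beta.$$

It follows that none of the factors $M^{1-\beta}$, $K^{(1-\beta)^2/\beta}$ and $p^{1/\beta}$ in Theorem 3 and in (5) with uniform weights can be replaced by a slower-growing function. Also, no master satisfying (1) can improve the order of the gap term in Theorem 2(ii) in general. Appendix C.2 gives the details.

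## 5. Example Applications

Both examples use $\beta=1/2$ and the default parameters.

**Hierarchies of approximate models.** Let $T\ge4$ and $M=\lceil\log_2T\rceil$. Suppose that for $n\le T$, $\mathrm{Reg}_i(n)$ is within constant factors of

$$\min\{n,\ 2^i\sqrt n+2^{-\alpha i}n\},$$

where $\alpha>0$ is unknown. The two summands represent estimation and approximation error. Balancing them shows that $\min_i\mathrm{Reg}_i(n)$ is of order $n^b$, where $b=(2+\alpha)/(2+2\alpha)$, and that $\bar d(T)=\tilde\Theta(T^{b-1/2})$.

By Lemma 7(b), $K(T)$ is at most a power of $\ell(T)$ depending on $\alpha$. Hence (5) gives $\mathrm{Reg}(T)=\tilde O(T^b)$, the rate of the best learner, for every $\alpha$.

At $\alpha=1$ this is $\tilde O(T^{3/4})$. With candidate coefficients of order $2^i$, a learner that meets its bound up to $T$ has $d_\star=\Omega(T^{1/4})$. Then (1), (2) and $\bar d^2\sqrt{MT}$ are all $\Omega(T)$.

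**A dominant learner.** Suppose that in an improving pool some unknown learner $k$ has $f_k(n)\ge f_i(n)$ for all $i$ and $n$. Always playing $k$ shows that $p(T)=1$. Theorem 3 then gives regret $O(\bar d(T)\sqrt{MT})$, however long the plateaus and however small the gaps.

## 6. Conclusions

The price of model selection is bounded by the plateaus of the pool. For improving learners, one algorithm pays at most a fixed, optimal power of the price that a tailored master must pay.

We do not know whether Theorem 3 extends to non-monotone learners. We do not treat adversarial contexts. We also do not improve the secondary bounds of Cutkosky et al. (2021) that avoid the term $\sqrt{MT}$, such as their Theorem 31. As written, Algorithm 1 stores all rewards and uses $O(t)$ time in round $t$.

## References

- Abbasi-Yadkori, Pacchiano, Phan (2020). Regret balancing for bandit and RL model selection. arXiv:2006.05491.
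- Agarwal, Luo, Neyshabur, Schapire (2017). Corralling a band of bandit algorithms. COLT.
- Arora, Marinov, Mohri (2021). Corralling stochastic bandit algorithms. AISTATS.
- Bibaut, Chambaz, van der Laan (2020). Rate-adaptive model selection over a collection of black-box contextual bandit algorithms. arXiv:2006.03632.
- Blum, Ravichandran (2025). Nearly-tight approximation guarantees for the improving multi-armed bandits problem. ALT.
- Cai, Low (2015). A framework for estimation of convex functions. Statistica Sinica.
- Cutkosky, Das, Purohit (2020). Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115.
- Cutkosky, Dann, Das, Gentile, Pacchiano, Purohit (2021). Dynamic balancing for model selection in bandits and RL. ICML.
- Gur, Momeni, Wager (2022). Smoothness-adaptive contextual bandits. Operations Research.
- Heidari, Kearns, Roth (2016). Tight policy regret bounds for improving and decaying bandits. IJCAI.
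- Lattimore (2015). The Pareto regret frontier for bandits. NeurIPS.
- Li (2026). Prior-free competitive ratios for improving bandits. arXiv:2609.17595.
- Marinov, Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. NeurIPS.
- Pacchiano, Dann, Gentile (2024). Data-driven online model selection with regret guarantees. AISTATS.
- Pacchiano, Dann, Gentile, Bartlett (2020a). Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.
- Pacchiano, Phan, Abbasi-Yadkori, Rao, Zimmert, Lattimore, Szepesvári (2020b). Model selection in contextual stochastic bandit problems. NeurIPS.

## A. Technical Lemmas

### A.1. The Good Event and the Algorithm's Estimates

**Lemma 5.** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Fix $i$. The process $S_n=n\mu^\star-U_i(n)-\mathrm{Reg}_i(n)$ has increments

$$X=(\mu^\star-\mu^\star(x))+(\mathbb E[r\mid\pi,x]-r).$$

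The first summand is centered given the past, and the second given the past and $x$. Each lies in an interval of length one. Applying Hoeffding's lemma twice gives $\mathbb E[e^{\lambda X}\mid\text{past}]\le e^{\lambda^2/4}$. The maximal inequality for nonnegative supermartingales then gives $\Pr(\max_{n\le N}|S_n|>u)\le2e^{-u^2/N}$.

For $2^{k-1}\le n<2^k$ we have $\gamma(n)^2\ge2^k\ln(4Mk^2/\delta)$. So the inequality defining $\mathcal E$ fails in this range with probability at most $\delta/(2Mk^2)$. Summing over $k\ge1$ and over $i$ gives less than $\delta$. ∎

From now on we work on $\mathcal E$. Define the *deficit* $\xi_t=\mu^\star-L_t$.

**Lemma 6.** *The sequence $\xi_t$ is nonincreasing and lies in $[0,\mu^\star]$. In any round $M<t\le T$, for all $i$ and $n\le n_i$,*

$$\mathrm{Reg}_i(n)-\xi_tn-2\gamma(n)\le\widehat{\mathrm{Reg}}_i(n)\le\mathrm{Reg}_i(n)-\xi_tn,\tag{6}$$

$$\xi_tn\le\mathrm{Reg}_i(n)+2\gamma(n).\tag{7}$$

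*Moreover, $\hat d_i\le\bar d_i(T)$ and $\hat D_t\le D(T)$.*

*Proof.* On $\mathcal E$, $U_i(n)-\gamma(n)\le n\mu^\star-\mathrm{Reg}_i(n)\le n\mu^\star$. Hence $0\le L_t\le\mu^\star$, and $L_t$ is a maximum over a growing set.

Next, $\widehat{\mathrm{Reg}}_i(n)=(n\mu^\star-U_i(n))-\gamma(n)-\xi_tn$, which gives (6). Inequality (7) follows from $nL_t\ge U_i(n)-\gamma(n)\ge n\mu^\star-\mathrm{Reg}_i(n)-2\gamma(n)$. The last claims follow from the upper bound in (6). ∎

### A.2. Sample Complexities

**Lemma 7.**

*(a) Suppose $R_i(1)\ge\gamma(1)$ for all $i$, and let $\epsilon\le2$. Then $N_i(\epsilon)\ge2$ for all $i$. If $0<u\le T$ and $N(\epsilon)\ge u$, then $\epsilon\le2D(T)u^{\beta-1}$.*

*(b) Suppose the weights are uniform and $c_1n^b\le\min_iG_i(n)\le c_2n^b$ for all $n\le T$, where $c_1>0$ and $b<1$. Then $K(T)\le1+(8c_2/c_1)^{1/(1-b)}$.*

*Proof.* (a) The first claim holds because $G_i(1)>2$. Let $j$ attain $D(T)$, and put $n=\min\{T,N_j(\epsilon)-1\}$. Since $N_j(\epsilon)\ge\max\{2,w_ju\}$, we have $n\ge w_ju/2$. Therefore

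$$\epsilon<G_j(n)/n\le\bar d_j(T)n^{\beta-1}\le2D(T)u^{\beta-1}.$$

(b) Here $N(\epsilon)/M$ is the first $n$ with $\min_iG_i(n)\le\epsilon n$. If $N(\epsilon)\le T$, the two assumed inequalities give

$$\frac{N(\epsilon)}M\le1+\Big(\frac{c_2}\epsilon\Big)^{\frac1{1-b}},\qquad\frac{N(8\epsilon)}M\ge\max\Big\{1,\Big(\frac{c_1}{8\epsilon}\Big)^{\frac1{1-b}}\Big\}.$$

Dividing proves the claim. ∎

## B. Regret Analysis for Hindsight Balancing

### B.1. From Individual Learners to the Deficit

**Lemma 8.** *For every $T$,*

$$\mathrm{Reg}(T)\le2D(T)T^\beta+5\sqrt{MT\ell(T)}+\sum_{s=2M}^T\xi_s.$$

*Proof.* If $T<2M$, then $\mathrm{Reg}(T)\le T\le\sqrt{2MT}$. So assume $T\ge2M$, and let $m_i=n_i(T)-1$.

A learner with $m_i=0$ contributes at most one. Otherwise, let $t_i>M$ be the round of its last play. It was active then and had been played $m_i$ times. By (3) and Lemma 6,

$$\mathrm{Reg}_i(m_i+1)\le1+D(T)\big(w_iT^\beta+w_i^{1-\beta}m_i^\beta\big)+2\gamma(m_i)+\xi_{t_i}m_i.$$

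Since the deficit is nonincreasing, $\xi_{t_i}m_i$ is at most the sum of $\xi_t$ over the $m_i$ rounds in $(M,T]$ in which $i$ is played. Hölder's inequality gives $\sum_iw_i^{1-\beta}m_i^\beta\le T^\beta$ and $\sum_i\sqrt{m_i}\le\sqrt{MT}$. Summing over $i$,

$$\mathrm{Reg}(T)\le M+2D(T)T^\beta+2\sqrt{2MT\ell(T)}+\sum_{t=M+1}^T\xi_t.$$

The rounds $M<t<2M$ contribute at most $M$ to the last sum, and $2M\le\sqrt{2MT}$. ∎

**Lemma 9 (Balanced rounds).** *For every $s\ge2M$ there is a round $t\in(s/2,s]$ at whose start every active learner $j$ has $n_j\ge w_js/2$.*

*Proof.* The interval contains at least $s/2$ rounds, all after initialization. So some learner $i$ is played at least $w_is/2$ times in it. Let $t$ be the last such round. Counting its initial play, $n_i\ge w_is/2$ at the start of round $t$. The claim follows because $i$ minimizes $n_j/w_j$ among active learners. ∎

In the next three proofs we fix $s\in[2M,T]$ and take the round $t$ given by Lemma 9. Counts, estimates and activity all refer to that round. We write $\xi=\xi_t\ge\xi_s$ and let $k$ be a learner attaining $\hat D_t$. Recall that $k$ is active.

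### B.2. Arbitrary Learners (Proof of Theorem 1)

We show that

$$\xi\le\max\{16D(T)s^{\beta-1},\ 4\epsilon_s\}.\tag{8}$$

Assume $\xi>0$ and put $\epsilon=\xi/4\le1/4$. If $N(\epsilon)>s/2$, Lemma 7(a) with $u=s/2$ gives (8). So assume $N(\epsilon)\le s/2$.

*The budget is too small to cross the plateau.* By (7) and $\gamma\le R_i$, we have $G_i(n)\ge\xi n/3>\epsilon n$ for all $i$ and $n\le n_i$. Hence $n_i<N_i(\epsilon)$ for every $i$.

Let $j$ attain $N(\epsilon)$. Then $n_j<w_jN(\epsilon)\le w_js/2$, so $j$ is inactive. For some $n\le n_j$, therefore,

$$\hat D_tw_jt^\beta<\widehat{\mathrm{Reg}}_j(n)\le\mathrm{Reg}_j(n)\le\mathrm{Reg}_j(N_j(\epsilon))\le\epsilon w_jN(\epsilon).$$

This gives

$$\hat D_t(s/2)^\beta<\epsilon N(\epsilon).\tag{9}$$

*The budget reflects the start of the plateau.* We have $n_k\ge w_ks/2\ge w_kN(8\epsilon)$. By Lemma 7(a), also $N_k(8\epsilon)\ge\max\{2,w_kN(8\epsilon)\}$. So $n=\min\{n_k,N_k(8\epsilon)-1\}$ satisfies $n\ge w_kN(8\epsilon)/2$ and $G_k(n)>8\epsilon n$.

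We claim that

$$\max\{\widehat{\mathrm{Reg}}_k(n),R_k(n)\}\ge\frac{G_k(n)-\xi n}3.$$

This is clear if $G_k(n)=R_k(n)$. Otherwise, bound the maximum from below by $\frac13\widehat{\mathrm{Reg}}_k(n)+\frac23R_k(n)$, and use (6) and $R_k\ge\gamma$.

The right-hand side exceeds $\epsilon n$. Thus $\hat d_k\ge\epsilon n^{1-\beta}$, and

$$\hat D_t\ge\epsilon\,(N(8\epsilon)/2)^{1-\beta}.\tag{10}$$

Combining (9) and (10) gives $s^\beta<2\kappa(\epsilon)N(8\epsilon)^\beta$. Together with $N(\epsilon)\le s$, this shows $\epsilon\le\epsilon_s$ and proves (8). Bound (4) follows from Lemma 8 and $\sum_{s\le T}s^{\beta-1}\le T^\beta/\beta$.

For (5), let $\epsilon$ belong to the set defining $\epsilon_s$. Then $s\le2^{1/\beta}N(\epsilon)K(T)^{1/\beta-1}$. Lemma 7(a) with $u=2^{-1/\beta}K(T)^{1-1/\beta}s$ gives

$$\epsilon=O\big(K(T)^{(1-\beta)^2/\beta}D(T)s^{\beta-1}\big).$$

Summing over $s$ completes the proof. ∎

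### B.3. Worst-Case and Gap-Dependent Bounds (Proof of Theorem 2)

Write $\star$ for $i_\star$ in subscripts. The weights are decreasing and satisfy

$$w_i\ge\frac{1-\beta}2\,i^{-\beta}M^{\beta-1}\ge\frac{1-\beta}{2M},\qquad w_i\ge\frac1{2i\ln(eM)}.\tag{11}$$

Let $D_i=\max\{\Lambda,w_i^{\beta-1}d_i\}$, which is nondecreasing in $i$. The choice of $R_i$ gives $w_i^{\beta-1}\hat d_i\ge D_i$. By Lemma 6, equality holds for $i=i_\star$. Hence $\Lambda\le\hat D_t\le D(T)\le D_\star$.

Define

$$Q=d_\star^{1/\beta}(w_\star\Lambda)^{1-1/\beta},\qquad a_s=D_\star s^{\beta-1}+\sqrt{M\ell(T)/s}.$$

By (11), $Q=O(P)$. Since $Q=\Lambda(w_\star^{\beta-1}d_\star/\Lambda)^{1/\beta}$, we also have $D_\star\le\max\{\Lambda,Q\}$. By Lemma 9 and (11), every active learner $j$ has $\gamma(n_j)/n_j=O(a_s)$.

*Case $i_\star$ active.* By (7), $\xi\le d_\star n_\star^{\beta-1}+2\gamma(n_\star)/n_\star=O(a_s)$.

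*Case $i_\star$ inactive.* By (3) and (6), some $n$ satisfies $w_\star\Lambda t^\beta<d_\star n^\beta-\xi n$. Hence $n>t(w_\star\Lambda/d_\star)^{1/\beta}$ and

$$\xi<d_\star n^{\beta-1}<Qt^{\beta-1}\le2Qs^{\beta-1}.\tag{12}$$

Summing the two cases over $s$ in Lemma 8 proves (i).

For (ii), we refine the inactive case. There $i_\star$ does not attain $\hat D_t$, so $D_k\le\hat D_t<D_\star$, and thus $k<i_\star$. The gap assumption and (6) give

$$\Delta\le\frac{\mathrm{Reg}_k(n_k)}{n_k}\le\xi+\hat d_kn_k^{\beta-1}+\frac{2\gamma(n_k)}{n_k}\le\xi+O(a_s),$$

where we used $\hat d_kn_k^{\beta-1}\le\hat D_t(s/2)^{\beta-1}$.

If $\xi\le\Delta/2$, then $\xi\le\Delta-\xi=O(a_s)$. Otherwise (12) forces $s<s_0=(4Q/\Delta)^{1/(1-\beta)}$. These values of $s$ contribute at most

$$\sum_{s<s_0}2Qs^{\beta-1}=O\big(Q^{1/(1-\beta)}\Delta^{-\beta/(1-\beta)}\big).$$

Finally, (11) gives $D_\star=O\big(\Lambda+\min\{M,i_\star\ln(eM)\}^{1-\beta}d_\star\big)$. Lemma 8 now yields (ii). ∎

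### B.4. Instance Optimality (Proof of Theorem 3)

We show that a large deficit exhibits a cap that no master can cheaply distinguish from the true pool. Fix $p>p(T)$ and put

$$m=\Big\lceil\frac s{2M}\Big\rceil,\qquad\hat d=\hat d_k,\qquad h=\hat d\,m^\beta,\qquad v=m\,(60p)^{-1/\beta}.$$

We will prove

$$\xi\le24\,p\,\bar d(T)\,v^{\beta-1}.\tag{13}$$

The right-hand side is $O(p^{1/\beta}M^{1-\beta}\bar d(T)s^{\beta-1})$. So Lemma 8 and the limit $p\downarrow p(T)$ then give the theorem.

With uniform weights, $\hat d\le\bar d(T)$, and the threshold in (3) equals $\hat d\max\{t/M,n\}^\beta$. Also $m/2<t/M\le2m$, and every active learner has $n_j\ge m$. Since $k$ is active,

$$\gamma(n)\le R_k(n)\le\hat d\,n^\beta\le h\qquad\text{for all }n\le m.\tag{14}$$

If $v<1$, then (13) holds because $\xi\le1\le\bar d(T)$. If $\xi\le24h/m$, it holds because $v\le m$. In the remaining case, set

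$$u=\lfloor v\rfloor\in[v/2,\ m/2],\qquad y=\xi-12h/m\in[\xi/2,\ \mu^\star].$$

Call the $n$-th play of learner $j$ *revealing* if $f_j(n)>\mu^\star-y$. These are the only plays on which $I$ and $I^y$ differ.

*Step 1: The first $u$ plays of an active learner are not revealing.* Let $j$ be active. By (3), (6) and (14),

$$\mathrm{Reg}_j(u)\le\xi u+\hat d(2m)^\beta+2h\le\xi u+4h.$$

By (7) and (14), $\mathrm{Reg}_j(m)\ge\xi m-2h$. So its average regret over plays $u+1,\dots,m$ is at least $\xi-6h/(m-u)\ge y$. Because $f_j$ is nondecreasing, each of its first $u$ plays has regret at least $y$.

*Step 2: Reaching a revealing play of an inactive learner costs at least $h/2$ in $I^y$.* Let $j$ be inactive. By (3) and (6), some $n$ satisfies

$$\mathrm{Reg}_j(n)-\xi n>\hat d(m/2)^\beta\ge h/2.$$

Suppose its first revealing play has number $n'+1$. The increments of $\mathrm{Reg}_j(n)-yn$ are nonnegative up to $n'$ and negative afterwards. Since $y\le\xi$,

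$$\mathrm{Reg}_j^y(n')=\mathrm{Reg}_j(n')-yn'=\max_{n\ge0}\big(\mathrm{Reg}_j(n)-yn\big)\ge h/2.$$

*Step 3: The benchmark in $I^y$ is small.* For $n\le u$, Step 1, (6) and (14) give

$$\mathrm{Reg}_k^y(n)=\big(\mathrm{Reg}_k(n)-\xi n\big)+\frac{12hn}m\le3\hat d\,n^\beta+12\hat d\,n^\beta.$$

Also $R_k(n)\le\hat d\,n^\beta$. Hence $\bar d^y(u)\le15\hat d$.

*Step 4: The tailored master.* Steps 1–3 are statements about the deterministic sequences $f_i$. We now treat $y$, $u$, $\hat d$, $h$ and the active set as fixed, and consider a separate run of the master that achieves factor $p$ on both $I$ and $I^y$.

Let $F$ be the event that it makes a revealing play in its first $u$ rounds. Its observations have the same law in both pools until it selects such a play. So $F$ has the same probability in both.

By Steps 1 and 2, on $F$ its regret in $I^y$ after $u$ rounds is at least $h/2$. Markov's inequality and Step 3 give

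$$\Pr(F)\le\frac{15p\,\hat d\,u^\beta}{h/2}=30p\,(u/m)^\beta\le\frac12.$$

Outside $F$, each of its first $u$ plays has regret at least $y$ in $I$. Its guarantee on $I$ therefore implies $yu/2\le p\,\bar d(T)u^\beta$. Thus

$$\xi\le2y\le4p\,\bar d(T)u^{\beta-1}\le8p\,\bar d(T)v^{\beta-1},$$

which proves (13). ∎

## C. Lower Bound

### C.1. Proof of Theorem 4

In $I_1$, set $\mu^\star=1/2$. Learner 1 always pays $1/2$. Every other learner pays $1/2-\Delta$ on its first $n_0$ plays and $1/2$ afterwards. The pool $I_j$, $j\ge2$, differs in that learner $j$ pays $1/2+\Delta$ after its first $n_0$ plays, and $\mu^\star=1/2+\Delta$.

*Part (a).* Learner 1 has zero regret in $I_1$ and in all its caps. So $\bar d=d_0$ and $p=1$. Lemma 7(b) with $b=\beta$ and $c_1=c_2=d_0$ bounds $K$.

*Part (b).* In $I_j$,

$$\mathrm{Reg}_j(n)=2\Delta\min\{n,n_0\}\le qd_0n^\beta,$$

and every other learner loses at least $\Delta$ per play. This bounds $\bar d$. Lemma 7(b) with $b=\beta$, $c_1=d_0$ and $c_2=qd_0$ bounds $K$.

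To bound $p$, play learner 1 for $t_1=qn_0$ rounds and learner $j$ thereafter. Fix any cap $y\ge0$ and let $z=\max\{\Delta-y,0\}$. In $I_j^y$, learner 1 loses $z$ per play, and every learner loses at least $z$ on each of its first $n_0$ plays. For $t\le t_1$, this gives

$$\bar d^y(t)\ge z\min\{t,n_0\}^{1-\beta}\ge z(t/q)^{1-\beta}.$$

So the regret $zt$ is at most $q^{1-\beta}\bar d^y(t)t^\beta$. After round $t_1$, the additional regret is at most

$$2\Delta n_0=q^{1-\beta}d_0t_1^\beta\le q^{1-\beta}\bar d^y(t)t^\beta.$$

As $\bar d^y(t)t^\beta$ is nondecreasing, $p\le2q^{1-\beta}$.

*Part (c).* By the choice of $T$,

$$aM^{1-\beta}d_0T^\beta\le\frac{M\Delta n_0}8\le\frac{(M-1)\Delta n_0}4.$$

In $I_1$, playing a learner $j\ge2$ more than $n_0$ times costs $\Delta n_0$. So with probability at least $3/4$, at most a quarter of these learners are played that often. Averaging over $j$, some $j\ge2$ has $\Pr(n_j(T)>n_0)\le1/2$ in $I_1$.

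This probability is the same in $I_j$, because the pools agree until play $n_0+1$ of learner $j$. When $n_j(T)\le n_0$, every round in $I_j$ has regret at least $\Delta$. Finally,

$$\Delta T=\tfrac12qd_0T^\beta(T/n_0)^{1-\beta},\qquad T/n_0\ge\tfrac12M(q/(16a))^{1/\beta},$$

which gives the stated inequality. ∎

### C.2. Optimality of the Exponents

Fix $\delta=1/4$ and $M,q,a,\Delta$, and let $n_0\to\infty$. Both $T$ and $d_0T^\beta$ are then of order $n_0$. So $\sqrt{MT\ell(T)}$ is negligible in comparison, and eventually $R_i(n)\ge\gamma(n)$ for all $n\le T$. The pools thus satisfy the hypotheses of Theorems 1 and 3.

Suppose that under the hypotheses of Theorem 3, a master guarantees with probability $3/4$ that

$$\mathrm{Reg}(T)\le\phi(M)\,\psi(p(T))\,\bar d(T)T^\beta+O\big(\sqrt{MT\ell(T)}\big),$$

where $\phi$ is positive and $\psi$ is positive and nondecreasing. By (a), we may apply (c) with $a=2\phi(M)\psi(1)/M^{1-\beta}$. Comparing with the guarantee on $I_j$, using (b), gives

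$$2\phi(M)\,\psi(2q^{1-\beta})\ge\frac14\Big(\frac q{16a}\Big)^{\frac{1-\beta}\beta}M^{1-\beta}.$$

Taking $q=1$ forces $\phi(M)=\Omega(M^{1-\beta})$. Fixing $M$ and letting $q\to\infty$ forces $\psi(p)=\Omega(p^{1/\beta})$. The same argument with $K$ in place of $p$ forces $\psi(K)=\Omega(K^{(1-\beta)^2/\beta})$.

For Theorem 2, take $d_1=d_0$ and $d_i=qd_0$ for $i\ge2$. A master satisfying (1) with probability $3/4$ meets the hypothesis of (c) with $a=O(1)$. On some $I_j$, it then has regret $\Omega(M\Delta n_0q^{1/\beta})$ with probability at least $1/2$. On that pool, with $i_\star=j$,

$$P^{\frac1{1-\beta}}\Delta^{-\frac\beta{1-\beta}}=2^{\frac1{1-\beta}}\,j\,\Delta n_0\,q^{1/\beta},\qquad j\le M.$$

The first term of Theorem 2(ii) is smaller than this regret by a factor $\Omega(q^{(1-\beta)/\beta})$, and the noise term is negligible. So for large $q$, the gap term is attained up to a constant.
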